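# Inner Product Aware Quantization with Correlated Inputs: Provably Near-Optimal in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a quantized vector is multiplied with correlated inputs, correlating the rounding errors can shrink the variance of the inner product by a factor exponential in the dimension. White and Singal proved that the best unbiased rounding distribution is NP-hard to find. They asked whether it can be approximated, and whether their approach extends to many vectors.

An efficient algorithm that must round onto the given quantization set cannot achieve any finite ratio unless P = NP. We show that the optimal variance can nevertheless be approximated at essentially the same number of bits, in a smoothed model. The vector, the quantization set and all input correlations are worst-case. Only the scale of each input coordinate is perturbed, by noise of size $\rho$.

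For $b$-bit data and $s$ quantization values, our unbiased polynomial-time scheme uses about $(1+\varepsilon)\log s$ bits per coordinate in expectation. Its variance is within a factor $(b/\varepsilon)^{O(1)}\rho^{-2}$ of optimal, regardless of the dimension and the conditioning of the inputs. It also competes with the best joint choice of quantization set and rounding distribution. On data with independent, arbitrarily distributed coordinates, it competes with *every* compressor, including biased and computationally unbounded vector quantizers.

## 1 Introduction

Inner product aware quantization replaces $w\in\mathbb R^d$ by a random vector $\widehat{\mathbf w}$ with a short description, so that $\langle\widehat{\mathbf w},\mathbf x\rangle$ is an accurate, unbiased estimate of $\langle w,\mathbf x\rangle$ for inputs $\mathbf x\sim\mathcal X$. Let $M=\mathbb E[\mathbf x\mathbf x^\top]$ and $\|u\|_M^2=u^\top Mu$. If $\mathbb E[\widehat{\mathbf w}]=w$, the average directional variance is

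$$\mathsf{DV}_M(\widehat{\mathbf w})\triangleq\mathbb E_{\mathbf x}\operatorname{Var}[\langle\widehat{\mathbf w},\mathbf x\rangle]=\mathbb E\|\widehat{\mathbf w}-w\|_M^2 .$$

White and Singal [WS26] frame the general problem as choosing both a set $Q$ of $s$ values and an unbiased rounding distribution on $Q^d$. Their algorithms round coordinates independently, in which case only the diagonal of $M$ matters. For a general rounding distribution they prove NP-hardness and leave approximation open.

**Definition 1 (Optimal Rounding).** Let $\mathsf{ADDV}_M(w,Q)$ be the least value of $\mathsf{DV}_M$ over unbiased distributions on $Q^d$, and let

$$\mathsf{OPT}_M(w,Q)\triangleq\min_{z\in Q^d}\|z-w\|_M^2\;\le\;\mathsf{ADDV}_M(w,Q).$$

We compete with the smaller benchmark $\mathsf{OPT}$. We do so under two relaxations, both motivated in Section 2. The first is a mild form of smoothed analysis [ST04].

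**Definition 2 (Smoothed Inputs).** An adversary fixes $w$, $Q$, a matrix $M_0\succeq0$ and means $m_i\in[-1,1]$. For $\rho\in(0,1]$, draw independent $\mathbf g_i\sim\mathcal N(m_i,\rho^2)$. The algorithm is given the *$\rho$-smoothed* matrix $M=\operatorname{diag}(\mathbf g)M_0\operatorname{diag}(\mathbf g)$.

The main case is $m_i=1$, where each input feature is rescaled once by a factor of about $1\pm\rho$. The rank and the magnitudes of all correlation coefficients remain exactly as the adversary chose them.

The second relaxation is to charge for bits, without prescribing how they are used.

**Definition 3 (Quantization Scheme).** A scheme consists of a randomized encoder, which maps $(w,M)$ to a word of a prefix-free code, and a deterministic decoder, which maps that word to $\widehat{\mathbf w}\in\mathbb R^d$. We require $\mathbb E[\widehat{\mathbf w}]=w$ on every input. There is no shared randomness. Unless stated otherwise, **the decoder is not given $M$**.

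A rounding distribution on $Q^d$ is a scheme with $\lceil d\log s\rceil$ bits. We give an efficient scheme that uses a factor $1+\varepsilon$ more bits and has a dimension-free approximation ratio (Theorem 1). We then extend the guarantee to the joint problem (Theorem 2) and to all multi-vector compressors of product distributions (Theorem 3).

### 1.1 Preliminaries

Logarithms are base 2, $s\ge2$, and $0<\varepsilon\le1/2$. Entries of $w$ and quantization values are integers in $[0,2^b)$, which covers fixed-point data after a shift and a rescaling. The matrix $M\ne0$ is real and may be singular.

We allow each coordinate its own list $Q_i$ of $s$ values, with repetitions. A single quantization set is the case $Q_i=Q$. Let $\nu$ be the uniform distribution on $Q_1\times\dots\times Q_d$. Let $\nu_i(\sigma)$ be the fraction of entries of $Q_i$ within distance $\sigma$ of $w_i$. The decoder knows $d,s,b,\varepsilon$ and, except in Theorem 2, the lists.

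Runtimes are expected numbers of real arithmetic operations, including logarithms and floors. "Polynomial" means polynomial, for fixed $\varepsilon$, in $d,s,b$ and the absolute logarithms of the positive $M_{ii}$ and of any target parameters. "With high probability" means with probability $1-O(2^{-c\varepsilon d})$ over $\mathbf g$, for an absolute constant $c>0$.

## 2 Background and Motivation

**Rounding onto $Q^d$.** Take $w=(1,\dots,1)$, $Q=\{0,2\}$ and $M=aa^\top$. Mixing a point with its reflection about $w$ shows that $\mathsf{ADDV}=\mathsf{OPT}=\min_{u\in\{\pm1\}^d}\langle a,u\rangle^2$. This is number partitioning, so any finite ratio is NP-hard.

Smoothing alone does not help. Standard Gaussian $a$ is an instance of Definition 2, and its median optimum is $O(d\,4^{-d})$ [KKLO86]. Assuming subexponential hardness of worst-case lattice problems, no efficient algorithm reaches $|\langle a,u\rangle|\le2^{-\log^4d}$ [VV25]. Under that assumption, efficient rounding onto $Q^d$ loses a factor $2^{\Omega(d)}$.

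Conversely, Appendix E shows under a standard assumption that the guarantee of Theorem 1 is impossible without smoothing.

**Earlier work.** For independent rounding, choosing $Q$ is a Monge shortest path problem [BBMV24, WS26], now solvable in $O(d\log d)$ time [CL26]. An entropy-constrained version is studied in [BBMV26]. These methods do not use input correlations.

GPTQ [FAHA23], QuIP [CCKD23] and the Gram–Schmidt walk [HSSZ24] do use correlations. Their known guarantees are bounds in terms of $M$, and are not ratios to the optimum of the instance.

The closest work is WaterSIC [LSOP26], which comes within about $0.255$ bits of the rate–distortion limit for Gaussian weights at high rate. That result has much better constants than ours and needs no smoothing. Ours are unbiased, do not assume high rate, and cover worst-case vectors, arbitrary quantization sets and arbitrary product distributions. Ziv [Ziv85] obtains a constant rate gap for general sources, but relies on joint entropy coding with no efficiency guarantee.

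## 3 Theoretical Results

### 3.1 Competing with the Optimal Rounding Distribution

**Theorem 1.** There is a polynomial-time scheme with expected length at most $(1+\varepsilon)d\log s+O_\varepsilon(\log s)$ such that, for every $w$, every $Q$ of size $s$ and $\rho$-smoothed $M$, with high probability

$$\mathsf{DV}_M(\widehat{\mathbf w})\le(b/\varepsilon)^{O(1)}\rho^{-2}\cdot\mathsf{OPT}_M(w,Q).$$

The scheme does not need to know $\rho$. Spending $(1+\varepsilon)k$ more bits per coordinate divides the ratio by $4^k$. In particular, $O(\log(b/(\varepsilon\rho)))$ additional bits per coordinate give variance at most $\mathsf{OPT}$.

### 3.2 Optimizing the Quantization Set as Well

Next, the competitor may choose its $b$-bit quantization values after seeing $w$ and the perturbed $M$.

**Theorem 2.** There is a polynomial-time scheme, given $s$ but no quantization set, with expected length at most $(1+\varepsilon)d\log s+O_\varepsilon(sb(b+\log d))$ such that, for every $w$ and $\rho$-smoothed $M$, with high probability

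$$\mathsf{DV}_M(\widehat{\mathbf w})\le(b/\varepsilon)^{O(1)}\rho^{-2}\cdot\min_{|Q|\le s}\mathsf{OPT}_M(w,Q).$$

### 3.3 Multi-Vector Quantization

Suppose the vectors of a dataset are drawn from $\nu$, so that $Q_i$ is the histogram of coordinate $i$. Shannon's rate–distortion function is

$$R_M(D)\triangleq\inf\{I(\mathbf w;\mathbf y):\mathbf w\sim\nu,\ \mathbb E\|\mathbf y-\mathbf w\|_M^2\le D\}.$$

Every compressor with mean squared inner product error $D$ needs at least $R_M(D)$ bits per vector [CT06]. This holds even if it is biased, encodes all vectors jointly, and has a decoder that knows $M$.

**Theorem 3.** Fix the lists, $D>0$ and $\rho$. There is a polynomial-time scheme with $\mathsf{DV}_M(\widehat{\mathbf w})\le(b/\varepsilon)^{O(1)}\rho^{-2}D$ on every vector. For $\rho$-smoothed $M$, with high probability its expected length on $\mathbf w\sim\nu$ is at most

$$(1+\varepsilon)R_M(D)+\varepsilon d+O_\varepsilon(\log s).$$

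If the decoder is also given $M$, $D$ and $\rho$, the variance is at most $\varepsilon^{-O(1)}\rho^{-2}D$.

The lists are stored once and vectors are encoded separately. Insertions and deletions therefore require no re-encoding.

### 3.4 The Box Rate

All three theorems follow from upper and lower bounds in terms of one efficiently computable quantity.

**Definition 4 (Box Rate).** For radii $\sigma\in\mathbb R_{\ge0}^d$, let $V_M(\sigma)\triangleq\frac12\log\det(I+\operatorname{diag}(\sigma)M\operatorname{diag}(\sigma))$. Define

$$\mathsf{BR}(M)\triangleq\min_{\sigma}\ \sum_{i=1}^d\log\frac1{\nu_i(\sigma_i)}+V_M(\sigma).$$

We add $w$ or $Q$ as a subscript when they vary.

The first term is the price of naming a point in the box with radii $\sigma$ around $w$. The second is the price of correcting that point in the directions that $M$ measures. The objective is submodular, so it can be minimized exactly.

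**Theorem 4.** There is a polynomial-time scheme that, on every $w$, lists and $M\succeq0$, has $\mathsf{DV}_M(\widehat{\mathbf w})\le Kd$ with $K=(b/\varepsilon)^{O(1)}$, and has expected length at most

$$(1+O(\varepsilon))\,\mathsf{BR}(M)+O(\varepsilon d)+O_\varepsilon(\log s).$$

If the decoder is given $M$, one can take $K=\varepsilon^{-O(1)}$.

Running this scheme on $\beta M$ gives $\mathsf{DV}_M\le Kd/\beta$.

**Theorem 5.** Fix $w$, the lists, $M_0$ and $D>0$, and let $M$ be $\rho$-smoothed. Define

$$Z_D(w)\triangleq\mathbb E_{\mathbf z\sim\nu}\exp\Big(-\frac{\varepsilon d}{D}\|\mathbf z-w\|_M^2\Big),\qquad\beta_D\triangleq\frac{2\varepsilon^{10}\rho^2d}{9D}.$$

Then $\mathbb E_{\mathbf g}[Z_D(w)]\le e^{2\varepsilon d}\,2^{-(1-\varepsilon)\mathsf{BR}(\beta_DM_0)}$.

Informally, after smoothing, an ellipsoid around $w$ can have large $\nu$-mass only if a single box accounts for it.

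Averaging over the perturbation follows Kaufman's proof of Marstrand's projection theorem [Kau68]. López and Moreira [LM15] prove a related formula for the Hausdorff dimension of projected product sets. The difficulty here is that a union bound over all boxes can lose a constant number of bits per coordinate or more. We avoid this with a determinantal version of the container method [BMS15, ST15]. It assigns to each point a set of coordinates that determines a box containing it, and the determinant pays for describing those coordinates.

The same set drives the algorithm. Its coordinates receive high-precision corrections, and most other coordinates receive none. The corrections use error feedback as in [Bab86, FAHA23, CCKD23], with step sizes set by Cholesky pivots as in [LSOP26]. Naming a point of a box that only the encoder knows is a form of coding with distortion side information [MWZ08].

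## 4 Discussion

**Limitations.**

- Our output is a point of $Q^d$ plus a correction. Section 2 explains why it cannot be expected to lie in $Q^d$.
- Code lengths are bounded in expectation, and decoding is sequential.
- The exponents in the approximation ratio are large. We make no claim about practical performance.

**Future Work.**

- Can the dependence on $b$ be removed when the decoder does not know $M$?
- For which distributions with dependent coordinates does Theorem 3 remain true?

## A Technical Preliminaries

Write $M_{ij}=\langle a_i,a_j\rangle$, so that $V_M(\sigma)=\frac12\log\det(I+\sum_i\sigma_i^2a_ia_i^\top)$. For $X\succ0$ we repeatedly use

$$\det(X+aa^\top)=\det X\cdot(1+a^\top X^{-1}a).\tag{1}$$

**Lemma A.1.**

(i) $V_M$ is nondecreasing in each $\sigma_i$. Multiplying one $\sigma_i^2$ by $t\ge0$ raises it by at most $\frac12\log\max(1,t)$.

(ii) Given a finite set of candidate radii for each coordinate and arbitrary real costs $f_i$, the function $\sum_if_i(\sigma_i)+V_M(\sigma)$ can be minimized in polynomial time.

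*Proof.* By (1), the determinant is an affine function of $\sigma_i^2$ with nonnegative coefficients. This gives (i).

Adding $t>0$ to $\sigma_i^2$ raises $V_M$ by $\frac12\log(1+t\,a_i^\top X^{-1}a_i)$, where $X=I+\sum_j\sigma_j^2a_ja_j^\top$. This increment is nonincreasing in every other $\sigma_j$. Hence the objective is submodular on the product of the chains of candidates.

Represent $\sigma$ by the set of pairs $(i,r)$ with $r\le\sigma_i$ a candidate. These sets form an explicitly described family closed under union and intersection. Submodular functions on such families can be minimized in strongly polynomial time [Sch00]. ∎

In particular, $\mathsf{BR}$ is attained at radii of the form $\sigma_i=|q-w_i|$ with $q\in Q_i$, and is computable in polynomial time. We always use such a minimizer, so its radii are integers below $2^b$. Also, $\mathsf{BR}(\beta M)$ is nondecreasing in $\beta$ and tends to $0$ as $\beta\to0$.

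**Integer codes.** Let $n\in[1/\varepsilon,2/\varepsilon)$ be a power of two. The *linear code* writes $\lfloor k/n\rfloor$ in unary and $k\bmod n$ in binary. It encodes $k\ge0$ in $\varepsilon k+\log(1/\varepsilon)+O(1)$ bits. The *logarithmic code* writes the number of binary digits of $k\ge1$ in the linear code, followed by those digits. It takes $(1+\varepsilon)\log k+\log(1/\varepsilon)+O(1)$ bits.

**A tail estimate.** If $A\ge1$ and $\Pr[\mathbf X>t]\le A/t$ for all $t\ge A$, integrating the tail gives

$$\mathbb E\log\max(1,\mathbf X)\le\log A+\log e.\tag{2}$$

The next lemma is used in both the lower bound and the algorithm. Its local search is in the spirit of [GE96].

**Lemma A.2 (Core Set).** Let $v_1,\dots,v_d$ be vectors, let $0<\theta\le1/4$, and put $P(T)=\det(I+\sum_{j\in T}v_jv_j^\top)$. In at most $\log P([d])$ local moves one can find $T\subseteq[d]$ such that, with $W=I+\theta\sum_{j\in T}v_jv_j^\top$:

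(a) $v_i^\top W^{-1}v_i\le2/\theta^2$ for every $i\notin T$;

(b) $\det W\le(3\theta)^{|T|}P([d])$;

(c) $\theta\,v_j^\top(I+\sum_{k\in T\setminus\{j\}}v_kv_k^\top)^{-1}v_j\ge1/4$ for every $j\in T$.

*Proof.* Start from $T=\emptyset$. Add or remove one element whenever this at least doubles $\theta^{|T|}P(T)$. This potential starts at $1$ and never exceeds $P([d])$, which bounds the number of moves. At termination,

$$\frac{P(T\cup\{i\})}{P(T)}<\frac2\theta\quad(i\notin T),\qquad\frac{P(T\setminus\{j\})}{P(T)}<2\theta\quad(j\in T).$$

The first inequality, (1), and $W\succeq\theta(I+\sum_Tv_jv_j^\top)$ give (a). By the second and (1), the left side of (c) is at least $1/2-\theta$.

For (b), let $G$ be the Gram matrix of $(v_j)_{j\in T}$. By Cramer's rule, the diagonal entries of $(I+G)^{-1}$ are $P(T\setminus\{j\})/P(T)<2\theta$. So the positive definite matrix

$$(I+\theta G)(I+G)^{-1}=\theta I+(1-\theta)(I+G)^{-1}$$

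has trace at most $3\theta|T|$. Its determinant is $\det W/P(T)$, which is at most $(3\theta)^{|T|}$ by AM–GM. Finally, $P(T)\le P([d])$. ∎

## B The Box Rate is a Lower Bound

We first prove a deterministic inequality.

**Lemma B.1.** Let $\gamma=\varepsilon^9/9$. For every $w$, all lists and every $M\succeq0$,

$$\mathbb E_{\mathbf z\sim\nu}\,2^{-V_M(|\mathbf z-w|)}\le e^{2\varepsilon d}\,2^{-(1-\varepsilon)\mathsf{BR}(\gamma M)},$$

where absolute values are taken coordinatewise.

*Proof.* Set $\theta=\varepsilon^4/3$, so that $\gamma=\varepsilon\theta^2\le\theta$. Treat repeated list entries as distinct. For each $z$, fix a set $T$ given by Lemma A.2 for the vectors $v_i=|z_i-w_i|a_i$. Call $(T,(z_j)_{j\in T})$ the *fingerprint* of $z$. It determines $W$.

Fix a fingerprint that occurs, and define radii as follows.

- For $j\in T$, put $\sigma_j=|z_j-w_j|$.
- For $i\notin T$, let $\sigma_i$ be the largest value $|q-w_i|$, $q\in Q_i$, with $|q-w_i|^2a_i^\top W^{-1}a_i\le2/\theta^2$.

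These radii depend only on the fingerprint. By (a), every $z$ with this fingerprint satisfies $|z_i-w_i|\le\sigma_i$ for all $i$. So the fingerprint has probability at most $s^{-|T|}\prod_{i\notin T}\nu_i(\sigma_i)$.

Since $\det(W+X)\le\det W\cdot e^{\operatorname{tr}(W^{-1}X)}$ for $X\succeq0$,

$$2^{2V_{\gamma M}(\sigma)}\le\det\Big(W+\gamma\sum_{i\notin T}\sigma_i^2a_ia_i^\top\Big)\le e^{2\varepsilon d}\det W.$$

Together with (b), this shows that every $z$ with this fingerprint satisfies

$$2^{-V_M(|z-w|)}\le e^{\varepsilon d}(3\theta)^{|T|/2}\,2^{-V_{\gamma M}(\sigma)}.$$

The number $2^{-V_{\gamma M}(\sigma)}\prod_{i\notin T}\nu_i(\sigma_i)$ is at most $1$, and hence at most its own $(1-\varepsilon)$-th power. By Definition 4, that power is at most $2^{-(1-\varepsilon)\mathsf{BR}(\gamma M)}\prod_{j\in T}\nu_j(\sigma_j)^{\varepsilon-1}$. As $\sqrt{3\theta}=\varepsilon^2$, the fingerprint contributes at most

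$$e^{\varepsilon d}\,2^{-(1-\varepsilon)\mathsf{BR}(\gamma M)}\prod_{j\in T}\frac{\varepsilon^2}{s}\,\nu_j(|z_j-w_j|)^{\varepsilon-1}$$

to the expectation.

It remains to sum over fingerprints. If $q$ is the $k$-th closest entry of $Q_j$ to $w_j$, then $\nu_j(|q-w_j|)\ge k/s$. Thus

$$\frac1s\sum_{q\in Q_j}\nu_j(|q-w_j|)^{\varepsilon-1}\le\int_0^1t^{\varepsilon-1}dt=\frac1\varepsilon.$$

The products therefore sum to at most $\sum_{T\subseteq[d]}\varepsilon^{|T|}=(1+\varepsilon)^d\le e^{\varepsilon d}$. ∎

*Proof of Theorem 5.* For a standard Gaussian $\mathbf X$, a real $m$ and $\lambda\ge0$,

$$\mathbb E\,e^{-\lambda(\mathbf X+m)^2/2}=(1+\lambda)^{-1/2}e^{-\lambda m^2/(2+2\lambda)}\le(1+\lambda)^{-1/2}.$$

Diagonalizing gives $\mathbb E\exp(-\mathbf g^\top A\mathbf g/(2\rho^2))\le\det(I+A)^{-1/2}$ for every $A\succeq0$.

Let $\alpha=2\varepsilon\rho^2d/D$ and $A=\alpha\operatorname{diag}(z-w)M_0\operatorname{diag}(z-w)$. Then

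$$\mathbb E_{\mathbf g}\exp\Big(-\frac{\varepsilon d}D\|z-w\|_M^2\Big)\le2^{-V_{\alpha M_0}(|z-w|)}.$$

Average over $z\sim\nu$, apply Lemma B.1 to $\alpha M_0$, and note that $\gamma\alpha=\beta_D$. ∎

The algorithm sees $M$ and not $M_0$, so we also compare their box rates.

**Lemma B.2.** With probability at least $1-e^{-d/2}$, simultaneously for all $w$, all lists and all $\beta>0$,

$$\mathsf{BR}(\varepsilon\beta M)\le\mathsf{BR}(\beta M_0)+7\varepsilon d.$$

*Proof.* Gaussian concentration gives $\|\mathbf g\|_2\le3\sqrt d$ with this probability. We obtain $V_{\varepsilon\beta M}(\sigma)$ from $V_{\beta M_0}(\sigma)$ by multiplying each $\sigma_i^2$ by $\varepsilon\mathbf g_i^2$. By Lemma A.1(i) and $\max(1,t)\le e^t$, the increase is at most $\frac{\log e}2\varepsilon\|\mathbf g\|_2^2\le7\varepsilon d$. ∎

## C Achieving the Box Rate

The encoder first computes a minimizer $\sigma$ of Definition 4. It then describes a point $c$ in the box, followed by an unbiased estimate of $w-c$.

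### C.1 Naming a Point in the Box

**Lemma C.1.** Let $C=\sum_i\log(1/\nu_i(\sigma_i))<\infty$. One can encode some $c\in\prod_iQ_i$ with $|c_i-w_i|\le\sigma_i$ for all $i$, using $(1+O(\varepsilon))C+O(\varepsilon d)+O_\varepsilon(\log s)$ expected bits. The decoder does not need $\sigma$.

*Proof.* Let $B=\lceil\varepsilon^{-1}\log(4/\varepsilon)\rceil$. Cut $[d]$ into consecutive groups. Close a group once it has $B$ coordinates or its share of $C$ reaches $B$. There are at most $(d+C)/B+1$ groups, each with share at most $B+\log s$.

Pick a prime $p\in[s^B,2s^B]$, and draw uniform $\alpha_0\in\mathbb Z_p$ and $\alpha_1\in\mathbb Z_p\setminus\{0\}$. Send these three numbers once, in $O(B\log s)$ bits.

Consider a group with share $C'$. A residue below $s^B$ has $B$ digits in base $s$. These select one list entry for each coordinate of the group, with surplus digits ignored. Call the residue *good* if each selected entry is within $\sigma_i$ of $w_i$. A fraction $\pi\ge2^{-C'-1}$ of $\mathbb Z_p$ is good.

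The encoder sends the size of the group. It then sends, in the logarithmic code, the least $\mathbf t\ge1$ for which $\alpha_0+\alpha_1\mathbf t$ is good. The progression visits every residue, so $\mathbf t\le p$.

Any two of its first $p$ terms form a uniform pair of distinct residues, so their indicators of being good are nonpositively correlated. Chebyshev's inequality gives $\Pr[\mathbf t>n]\le1/(n\pi)$ for integers $n\ge1$. Applying (2) with $A=2/\pi$ yields $\mathbb E\log\mathbf t\le C'+4$. The group therefore costs $(1+\varepsilon)C'+O(\log(1/\varepsilon))$ expected bits. Summing over groups proves the bound.

**Runtime.** Each group takes $\mathbb E[\mathbf t]=O(\pi^{-1}\log p)=O(2^Bs\log p)$ trials. ∎

### C.2 An Unbiased Correction

**Lemma C.2.** Suppose that $|r_i|\le\sigma_i$ and $\sigma_i\in\{0\}\cup[1,2^b]$ for all $i$. One can encode a random vector $\widehat{\mathbf r}$ with

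$$\mathbb E[\widehat{\mathbf r}]=r,\qquad\mathbb E\|\widehat{\mathbf r}-r\|_M^2\le(b/\varepsilon)^{O(1)}d,$$

using $(1+O(\varepsilon))V_M(\sigma)+O(\varepsilon d+\log(1/\varepsilon))$ expected bits. The decoder needs neither $M$ nor $\sigma$, and $\widehat{\mathbf r}_i=0$ whenever $\sigma_i=0$. A variant whose decoder is given $M$ has the same length bound and error $\varepsilon^{-O(1)}d$.

*Proof.* Let $\kappa=\log b+3\log(1/\varepsilon)+O(1)$ be an integer, with the constant large enough for (4) below. Put $\theta=4^{-\kappa-5}$. Let $\delta$ be the largest power of two that is at most $\varepsilon/(2\kappa+6)$, and put $L=1/(\delta^2\theta)$. Coordinates with $\sigma_i=0$ get $\widehat r_i=0$ and are otherwise ignored.

> **Algorithm 1: Unbiased Correction**
>
> **Input:** $r,\sigma,M$. **Output:** $\widehat r$.
>
> 1. Apply Lemma A.2 to $v_i=\sigma_ia_i$ to obtain $T$ and $W$. Order the coordinates with $T$ first, keeping the original order within each part.
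> 2. Set $\omega_j=\sqrt\theta\,\sigma_j$ for $j\in T$, and $\omega_i=\delta\theta\sigma_i$ for $i\notin T$.
> 3. Factor $H=I+\operatorname{diag}(\omega)M\operatorname{diag}(\omega)$ as $U^\top\operatorname{diag}(h)U$, with $U$ unit upper triangular.
> 4. Choose $\Delta_i\in[L/\sqrt{h_i},\,2L/\sqrt{h_i})$ so that $\omega_i\Delta_i$ is a power of two.
> 5. For $i$ from last to first:
>    - set $y_i=r_i/\omega_i-\sum_{j>i}U_{ij}e_j$;
>    - round $y_i/\Delta_i$ without bias to an adjacent integer $k_i$;
>    - set $e_i=k_i\Delta_i-r_i/\omega_i$.
> 6. Return $\widehat r_i=k_i\omega_i\Delta_i$.

**Pivots.** Each $h_i$ is a ratio of consecutive leading minors of $H$. By (1),

$$h_i=1+\omega_i^2a_i^\top\Big(I+\sum_{j<i}\omega_j^2a_ja_j^\top\Big)^{-1}a_i.$$

Since $T$ comes first, property (a) gives

$$\prod_{j\in T}h_j=\det W,\qquad1\le h_i\le1+2\delta^2\quad(i\notin T).\tag{3}$$

**Bias and variance.** Let $\xi=Ue$, so that $\xi_i=k_i\Delta_i-y_i$. In processing order, the $\xi_i$ are martingale differences with $\mathbb E\xi_i^2\le\Delta_i^2/4\le L^2/h_i$. Thus $\mathbb Ee=0$. As $\widehat r_i-r_i=\omega_ie_i$, the output is unbiased, and

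$$\mathbb E\|\widehat r-r\|_M^2\le\mathbb E[e^\top He]=\sum_ih_i\,\mathbb E\xi_i^2\le L^2d=(b/\varepsilon)^{O(1)}d.$$

**Size of the integers.** From $e=U^{-1}\xi$ we get $y_i=r_i/\omega_i+\sum_{j>i}(U^{-1})_{ij}\xi_j$, where $|r_i/\omega_i|\le\delta L$. Because $H\succeq I$,

$$\sum_{j\ge i}(U^{-1})_{ij}^2/h_j=(H^{-1})_{ii}\le1.$$

Orthogonality of the $\xi_j$ now gives $\mathbb Ey_i^2\le L^2(\delta^2+1-1/h_i)$. Unbiased rounding to adjacent integers preserves the expected absolute value, so

$$\mathbb E|k_i|=\mathbb E|y_i|/\Delta_i\le\sqrt{\delta^2h_i+h_i-1}.$$

This is at most $\sqrt{2h_i}$ for every $i$. By (3), it is at most $2\delta$ for $i\notin T$.

**Encoding.** We list the coordinates with $k_i\ne0$ in their original order, writing the gaps between them in the linear code. A final gap to $d+1$ ends the list. For each listed coordinate we send the sign of $k_i$, the value $|k_i|$ in the logarithmic code, and the exponent of $\omega_i\Delta_i$.

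By step 4, this exponent equals

$$\lceil\log\sigma_i\rceil+\log(L\omega_i/\sigma_i)+1-n_i$$

for an integer $0\le n_i\le\frac12\log h_i+2$. The first term lies in $\{0,\dots,b\}$. The second is one of two fixed integers. We send both, and send $n_i$ in the linear code.

Apart from $\varepsilon d+O(\log(1/\varepsilon))$ bits in total for the gaps, each listed coordinate costs at most

$$(1+\varepsilon)\log|k_i|+\tfrac\varepsilon2\log h_i+\kappa.\tag{4}$$

For $i\notin T$, this is at most $(\kappa+3)|k_i|$. The expected cost of such a coordinate is therefore at most $2\delta(\kappa+3)\le\varepsilon$.

For $j\in T$, Jensen's inequality gives $\mathbb E\log(1+|k_j|)\le\frac12\log h_j+2$. By (3), the expected cost of all of $T$ is at most

$$(1+2\varepsilon)\cdot\tfrac12\log\det W+(\kappa+3)|T|.$$

Property (b) and the choice of $\theta$ give $\frac12\log\det W\le V_M(\sigma)-(\kappa+4)|T|$. So $T$ costs at most $(1+2\varepsilon)V_M(\sigma)$, which proves the length bound.

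**A decoder that knows $M$.** First round each positive $\sigma_i$ up to a power of two and replace $M$ by $M/4$. This does not increase $V_M(\sigma)$, and it costs a factor $4$ in the error. After step 1, make the following changes.

Send $T$ by its gaps. For each $j\in T$ in order, send $\lfloor\log(4(h_j-1))\rfloor$ in the linear code. This integer is nonnegative by (c), and costs $\varepsilon\log h_j+O(\log(1/\varepsilon))$ bits. The ratio $(h_j-1)/\sigma_j^2$ depends only on $M$ and the earlier radii in $T$, so the decoder recovers the power of two $\sigma_j$.

For every $i\notin T$, including those with $\sigma_i=0$, raise $\sigma_i$ until (a) is tight. If $a_i=0$, set $\sigma_i=2^b$ instead. Both (3) and $|r_i|\le\sigma_i$ still hold, and $W$ is unchanged.

The decoder can now compute every $\omega_i\Delta_i$, so no exponents are sent. The preceding analysis applies with $\kappa=O(\log(1/\varepsilon))$, with $1+3\varepsilon$ in place of $1+2\varepsilon$, and with $\varepsilon d$ more bits for gaps. Then $L=\varepsilon^{-O(1)}$.

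**Runtime.** Step 1 makes at most $2V_M(\sigma)$ moves, each requiring $O(d)$ determinants. The remaining steps take $O(d^3)$ operations plus the output length. ∎

*Proof of Theorem 4.* Compute a minimizer $\sigma$ by Lemma A.1, encode $c$ by Lemma C.1, and apply Lemma C.2 to $r=w-c$. The decoder outputs $\widehat{\mathbf w}=c+\widehat{\mathbf r}$. Lemma C.2 holds for every outcome of $c$, so the output is unbiased and has the stated variance. Adding the two lengths gives the stated length. ∎

## D Proofs of the Main Theorems

We prove the length bounds with $O(\varepsilon)$ in place of $\varepsilon$. Rescaling $\varepsilon$ by a constant gives the statements.

### D.1 A Fixed Quantization Set

Let $\mathcal F$ be a family of lists of size $s$, fixed before the perturbation. Write $\mathsf{BR}_{\mathcal F}=\min_{Q\in\mathcal F}\mathsf{BR}_Q$ and $\mathsf{OPT}_{\mathcal F}=\min_{Q\in\mathcal F}\mathsf{OPT}_M(w,Q)$. Put

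$$\ell_0=\frac{d\log s+\log|\mathcal F|+6\varepsilon d}{1-\varepsilon},\qquad\ell=\ell_0+7\varepsilon d.$$

**Lemma D.1.** With probability at least $1-2^{-\varepsilon d}-e^{-d/2}$, every $\beta>0$ with $\mathsf{BR}_{\mathcal F}(\beta M)>\ell$ satisfies

$$\mathsf{OPT}_{\mathcal F}>\frac{\varepsilon^{11}\rho^2d}{9\beta}.$$

*Proof.* Let $\beta_0=\sup\{\beta:\mathsf{BR}_{\mathcal F}(\beta M_0)\le\ell_0\}>0$. This number does not depend on $\mathbf g$. On the event of Lemma B.2, $\mathsf{BR}_{\mathcal F}(\beta M)>\ell$ forces $\beta\ge\varepsilon\beta_0$. If $\beta_0=\infty$, there is nothing more to prove.

Otherwise take $D=\varepsilon^{10}\rho^2d/(9\beta_0)$. Then $\beta_D=2\beta_0$, so $\mathsf{BR}_Q(\beta_DM_0)>\ell_0$ for all $Q\in\mathcal F$. If $\mathsf{OPT}_M(w,Q)\le D$, then $Z_D(w)\ge s^{-d}e^{-\varepsilon d}$ for that list. Theorem 5, Markov's inequality and a union bound give

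$$\Pr[\mathsf{OPT}_{\mathcal F}\le D]\le|\mathcal F|\,s^de^{3\varepsilon d}\,2^{-(1-\varepsilon)\ell_0}\le2^{-\varepsilon d}.$$

Combining $\mathsf{OPT}_{\mathcal F}>D$ with $\beta_0\le\beta/\varepsilon$ proves the claim. ∎

*Proof of Theorem 1.* Let $\mathcal F=\{Q\}$. Let $\beta_{\max}$ be the least power of two that is at least $4^\ell/\min\{M_{ii}:M_{ii}>0\}$.

The encoder finds by binary search the largest power of two $\beta\le\beta_{\max}$ with $\mathsf{BR}(\beta M)\le\ell$. Every $\beta\le4^{-b}/\operatorname{tr}M$ is feasible, as the radii $\sigma_i=2^b$ show. It then runs Theorem 4 on $\beta M$. The expected length is at most $(1+O(\varepsilon))d\log s+O_\varepsilon(\log s)$.

Suppose $\beta=\beta_{\max}$. Then the minimizer has $\sigma_i=0$ wherever $M_{ii}>0$, since $\sigma_i\ge1$ would give $V_{\beta M}(\sigma)>\ell$. These coordinates are reproduced exactly, and the variance is zero.

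Otherwise $\mathsf{BR}(2\beta M)>\ell$. On the event of Lemma D.1,

$$\mathsf{DV}_M(\widehat{\mathbf w})\le Kd/\beta\le18K\varepsilon^{-11}\rho^{-2}\,\mathsf{OPT}_M(w,Q).$$

Finally, Lemma A.1(i) gives $\mathsf{BR}(4^k\beta M)\le\mathsf{BR}(\beta M)+kd$. Using the budget $\ell+kd$ therefore divides the ratio by $4^k$. ∎

### D.2 An Unknown Quantization Set

Now let $\mathcal F$ consist of all $2^{sb}$ lists of $s$ values. We replace $\mathsf{BR}_{\mathcal F}$ by a computable surrogate.

**Lemma D.2.** There is a function $\mathsf{BR}'$, computable in polynomial time, with

$$\mathsf{BR}'(M/4)\le\mathsf{BR}_{\mathcal F}(M)+\varepsilon d\log s\qquad\text{for all }M\succeq0.$$

Theorem 4 holds with $\mathsf{BR}'$ in place of $\mathsf{BR}$ for a decoder that is given no list, at a cost of $O_\varepsilon(sb(b+\log d))$ more bits.

*Proof.* Let $Q$ and $\sigma$ attain $\mathsf{BR}_{\mathcal F}(M)$. Note that $V_{M/4}(2\sigma)=V_M(\sigma)$.

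*Case 1: $\log s<5/\varepsilon$.* Let $\mathsf{BR}'$ be the minimum box rate over the $d^s$ lists made of entries of $w$. The encoder sends the best one. As in [WS26], move each $q\in Q$ to the nearest entry $q'$ of $w$. Then $|q'-w_i|\le2|q-w_i|$ for all $i$, so the radii $2\sigma$ show that $\mathsf{BR}'(M/4)\le\mathsf{BR}_{\mathcal F}(M)$.

*Case 2: $\log s\ge5/\varepsilon$.* Let $\lambda=b+\lceil\log d\rceil+1$ and $s'=s\lambda$. The encoder sends the list $Q'$ whose $k$-th entry, for $k\in[s']$, is the $\lceil kd/s'\rceil$-th smallest entry of $w$.

The encoder may also *exempt* a coordinate by sending $(i,w_i)$ in $\lambda$ bits, after which $Q_i$ consists of copies of $w_i$. Let $\mathsf{BR}'$ be the box rate of $Q'$ with this additional option of radius $0$ at cost $\lambda$. Lemma A.1(ii) computes it, and Theorem 4 applies to the resulting lists.

Let $\mu$ and $\nu_Q$ be the uniform distributions on the entries of $w$ and of $Q$. Let $J_i=[w_i-2\sigma_i,w_i+2\sigma_i]$, and call $i$ *light* if $\mu(J_i)<1/s'$.

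Assign each light $i$ to an entry $q\in Q$ within $\sigma_i$ of $w_i$. Among the coordinates assigned to $q$, let $i^*$ be the one farthest from $q$. Then $J_{i^*}$ contains all of their values, so there are fewer than $d/s'$ of them. Hence at most $d/\lambda$ coordinates are light, and exempting them costs at most $d$ bits.

Give every other coordinate radius $2\sigma_i$. Its interval $J_i$ contains at least $\lfloor s'\mu(J_i)\rfloor\ge s'\mu(J_i)/2$ entries of $Q'$. So its cost is at most

$$1+\log\frac1{\mu(J_i)}\le1+\log\frac1{\nu_i(\sigma_i)}+\log X_i,\qquad X_i\triangleq\frac{\nu_Q(J_i)}{\mu(J_i)}.$$

We bound $X_i$ by the usual proof of the one-dimensional maximal inequality. Among the intervals with $X_i>t$, take a minimal subfamily with the same union. It covers no point three times, so the union has $\mu$-mass at most $2/t$. Thus at most a $2/t$ fraction of coordinates have $X_i>t$. By (2), $\sum_i\log\max(1,X_i)\le3d$.

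The total increase over $\mathsf{BR}_{\mathcal F}(M)$ is at most $5d\le\varepsilon d\log s$. ∎

*Proof of Theorem 2.* Run the search from the proof of Theorem 1 with $\mathsf{BR}'$ and the budget $\ell+\varepsilon d\log s$, where now $\log|\mathcal F|=sb$. Lemma D.2 gives the length bound.

If the search stops at its upper limit, the variance is zero as before. Otherwise $\mathsf{BR}'(2\beta M)>\ell+\varepsilon d\log s$, so $\mathsf{BR}_{\mathcal F}(8\beta M)>\ell$. On the event of Lemma D.1,

$$\mathsf{DV}_M(\widehat{\mathbf w})\le Kd/\beta\le72K\varepsilon^{-11}\rho^{-2}\,\mathsf{OPT}_{\mathcal F}.$$

**Runtime.** Case 1 tries $d^{2^{O(1/\varepsilon)}}$ lists. Elsewhere, $\varepsilon$ contributes only the factor $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ from Lemma C.1. ∎

### D.3 Arbitrary Compressors

*Proof of Theorem 3.* The scheme runs Theorem 4 on $\varepsilon\beta_DM$. On every vector, its variance is at most

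$$Kd/(\varepsilon\beta_D)=\tfrac92K\varepsilon^{-11}\rho^{-2}D.$$

To bound its length, we first bound $R_M(D)$ from below. Put $\lambda=\varepsilon d/D$ and fix $y\in\mathbb R^d$. Since $\|z-w\|_M^2\le2\|z-y\|_M^2+2\|w-y\|_M^2$,

$$Z_D(w)\ge e^{-2\lambda\|w-y\|_M^2}\;\mathbb E_{\mathbf z\sim\nu}\,e^{-2\lambda\|\mathbf z-y\|_M^2}.$$

So the function $f_y(w)=e^{-4\lambda\|w-y\|_M^2}/Z_D(w)$ satisfies $\mathbb E_\nu f_y\le1$. By Jensen's inequality, $\mathrm{KL}(P\|\nu)\ge\mathbb E_P\log f_y$ for every distribution $P$. Apply this to the law of $\mathbf w$ given $\mathbf y=y$, and average over $y$. For any coupling with distortion at most $D$, we obtain

$$I(\mathbf w;\mathbf y)\ge\mathbb E_{\mathbf w}\log\frac1{Z_D(\mathbf w)}-4\lambda D\log e.$$

Hence

$$R_M(D)\ge\mathbb E_{\mathbf w}\log\frac1{Z_D(\mathbf w)}-6\varepsilon d.\tag{5}$$

Next, average Theorem 5 over $\mathbf w\sim\nu$ and apply Markov's inequality in $\mathbf g$. With probability at least $1-2^{-\varepsilon d}$,

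$$\mathbb E_{\mathbf w}\Big[Z_D(\mathbf w)\,2^{(1-\varepsilon)\mathsf{BR}_{\mathbf w}(\beta_DM_0)}\Big]\le2^{4\varepsilon d}.$$

Jensen's inequality and (5) then give

$$(1-\varepsilon)\,\mathbb E_{\mathbf w}\mathsf{BR}_{\mathbf w}(\beta_DM_0)\le R_M(D)+10\varepsilon d.$$

On the event of Lemma B.2, it follows that

$$\mathbb E_{\mathbf w}\mathsf{BR}_{\mathbf w}(\varepsilon\beta_DM)\le(1+O(\varepsilon))R_M(D)+O(\varepsilon d).$$

The length bound of Theorem 4 completes the proof for both decoders. ∎

## E Smoothing is Necessary

The subset sum generator outputs $(a,\langle a,z\rangle\bmod2^{10n})$ for uniform $a\in\{0,\dots,2^{10n}-1\}^n$ and $z\in\{0,1\}^n$. It is pseudorandom if subset sum with these parameters is one-way [IN96].

**Proposition E.1.** Suppose this generator is pseudorandom. Then no scheme using polynomially many bit operations and at most $2d$ expected bits has variance within a finite factor of $\mathsf{OPT}_M(w,\{0,1\})$ on all inputs. This holds even if the decoder knows $M$.

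*Proof.* We turn such a scheme into a distinguisher. Given $(a,y)$, set $d=n+1$, $b=11n$, $u=(1,a)$ and $M=uu^\top$. For $j=0,\dots,n-1$, encode

$$w=(y+j2^{10n},0,\dots,0).$$

Accept if some resulting word has at most $4d$ bits and decodes to a vector $\widehat w$ with $\langle u,\widehat w\rangle\equiv y\pmod{2^{10n}}$.

If $y$ comes from the generator, then $\langle u,w\rangle=\langle u,(0,z)\rangle$ for one value of $j$. For that $j$ we have $\mathsf{OPT}=0$, so $\langle u,\widehat w\rangle=\langle u,w\rangle$ almost surely. By Markov's inequality for the length, we accept with probability at least $1/2$.

For fixed $a$, words of at most $4d$ bits decode to fewer than $2^{4d+1}$ vectors. So a uniform $y$ is accepted with probability at most $2^{4d+1-10n}$. This contradicts pseudorandomness. ∎
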